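\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ind}{\mathbf{1}}

\title{Cascade Size Distributions on Trees:\\ Why the Order of Activations Can Be Ignored}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtree Distribution Propagation (SDP) is a message passing algorithm by Burkholz and Quackenbush that returns the exact cascade size distribution of the Independent Cascade Model on a tree. Its derivation tracks whether each node activates before or after its parent. We give a short proof that needs no such bookkeeping. Since a cascade tries every link at most once, transmission in the two directions of a link can be made mutually exclusive. The final state is then the only solution of a system of local equations. Multiplying out these equations gives a sum over three labels per node, and SDP evaluates this sum from the leaves to the root. The proof is self-contained and covers all trees, initial probabilities, and directed weights.
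\end{abstract}

\section{Introduction}

The Independent Cascade Model (ICM) describes how an infection or a piece of information travels through a network \citep{KKT}. To judge the risk of a large outbreak, one needs the whole distribution of the number of nodes that it reaches. \citet{BQ} showed that, on a tree, this distribution can be computed in a single pass with three messages per link. Their algorithm, Subtree Distribution Propagation (SDP), is also the basis of their approximation for general networks.

The difficulty in proving SDP correct is that influence travels both ways. A child can activate its parent and a parent its child, but the two must not be counted as causing each other. The original derivation prevents this by attaching to each message a statement about the order of activations. We remove the possibility of mutual causation at the outset. What remains is to expand a product and to multiply a $3\times3$ matrix by a vector.

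\subsection{The Independent Cascade Model}

Let $G=(V,E)$ be a tree with $N$ nodes. Every node $j$ has an initial probability $p_j\in[0,1]$, and every link $\{i,j\}$ has two weights $w_{ij},w_{ji}\in[0,1]$. At time $0$, each node $j$ is active with probability $p_j$, in which case we call it a \emph{seed}. A node $i$ that has just become active makes, in the next step only, one \emph{attempt} on each neighbor $j$ that is still inactive. The attempt activates $j$ with probability $w_{ij}$. All random choices are independent, and active nodes stay active. We write $s_j\in\{0,1\}$ for the final state of $j$, with $1$ meaning active. The final cascade size $C=\frac1N\sum_j s_j$ has the probability mass function $p_C$.

\subsection{Contributions}

We prove the main theorem of \citet{BQ}, restated as Theorem~\ref{thm:sdp}, in full generality. The argument is simpler in three respects.
1)~It never asks which of two nodes activates first.
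2)~It needs no probabilistic interpretation of the three messages or the three auxiliary functions of SDP, and no conditional independence of subtrees. Independence enters through the seeds and links themselves.
3)~Its only induction is the distributive law, which treats leaves and inner nodes alike.
Along the way, we obtain a closed formula for the joint distribution of all final states (Lemma~\ref{lem:product}).

\subsection{Related Literature}

The closest works are \citet{BQ} and its predecessor \citep{B19}, which treats cascades defined by response functions. Both reason about subtree cascades under a prescribed order of activations, and \citet{B19} introduces an order-conditioning operator and artificial node states for this purpose. Their detailed proofs are in supplements that we could not consult, so our comparison refers to the derivations in their main texts. We know of no other proof of the theorem.

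Other exact methods handle mutual causation by recording more information. \citet{ABDZ} use activation times as variables, and \citet{Pozar} passes distributions of reachability relations to compute activation probabilities on networks of bounded treewidth. Dynamic message passing \citep{LS} is exact on trees for single-node probabilities.

The tools that we combine are known. Drawing all transmissions in advance is the live-edge method \citep{KKT}, and generating functions are standard for outbreak sizes \citep{Newman}. That the dependence between the two directions of a link does not affect the set reached from a source goes back at least to \citet{McD}; see also \citet{Linusson} and, for epidemics, \citet{HS}. Expanding a noisy-OR condition into signed terms is the idea behind Quickscore \citep{Heckerman} and the factorizations of \citet{TD} and \citet{DG}. Our last step is the sum-product algorithm \citep{KFL}. What we add is the use of mutually exclusive directions to make this expansion exact on a tree with two-way links, and the identification of the result with SDP. No result from these works is assumed below.

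\section{Motivation: Why one arrow per link?}

Take two linked nodes. In the usual live-edge picture, we draw arrows $1\to2$ and $2\to1$ independently, with probabilities $w_{12}$ and $w_{21}$. The final state obeys a local rule: a node is active exactly if it is a seed or receives an arrow from an active node. Yet the rule does not determine the state. If there is no seed and both arrows are present, then ``both active'' obeys it as well as the true outcome ``both inactive''. Summing over all states that obey the rule therefore gives the total mass
\[
1+(1-p_1)(1-p_2)\,w_{12}w_{21}
\]
instead of $1$.

However, a cascade never looks at both arrows. If $w_{12}+w_{21}\le1$, we may therefore draw them so that they never occur together, and the spurious solution disappears. On a tree, such pairs of opposite arrows are the only obstacle to uniqueness.

\section{Algorithmic approach}

We root the tree in an arbitrary node $r$. For a node $n$, we denote its parent by $p$ and the subtree of $n$ and its descendants by $T_n$.

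\subsection{Subtree Distribution Propagation}

\textbf{Intuition.}
Call a node \emph{unprovoked} if it is no seed and receives no arrow from an active node. The local rule permits two situations: ``inactive and unprovoked'', and ``active'' minus ``active and unprovoked''. These are three terms, and each imposes separate conditions on single nodes and single links. The three messages of SDP correspond to the three terms that the receiving node can contribute.

All functions below are defined on the integers and vanish at negative arguments. The symbol $*$ denotes convolution, and an empty convolution is the unit mass at $0$.

\begin{thm}[SDP; \citealp{BQ}]\label{thm:sdp}
Proceeding from the leaves to the root, let each node $n$ with children $c_1,\dots,c_k$ compute
\begin{align*}
p_{na}&=(1-p_n)\;p_{B_{c_1}}*\cdots*p_{B_{c_k}},\\
p_{la}&=(1-p_n)\;p_{A^0_{c_1}}*\cdots*p_{A^0_{c_k}},\\
p_{a}&=p_{A^\Sigma_{c_1}}*\cdots*p_{A^\Sigma_{c_k}}-p_{la},
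\end{align*}
and, if $n\ne r$, send to its parent $p$ the messages
\begin{align*}
p_{B_n}(a)&=p_{na}(a)+(1-w_{np})\,p_a(a-1),\\
p_{A^0_n}(a)&=(1-w_{pn})\,p_{na}(a)+w_{pn}\,p_{la}(a-1)+(1-w_{np})\,p_a(a-1),\\
p_{A^\Sigma_n}(a)&=p_{A^0_n}(a)+w_{np}\,p_a(a-1).
\end{align*}
Then the functions computed in the root satisfy $p_C(a/N)=p_{na}(a)+p_a(a-1)$ for $a=0,\dots,N$.
\end{thm}

The original statement lists the leaf messages separately. They are the case $k=0$, where $p_{na}(0)=p_{la}(0)=1-p_n$, $p_a(0)=p_n$, and all other values are zero.

\subsection{A product form for the final state}

We assign a label $1$, $2$, or $3$ to every node, and a variable $x_j$ to node $j$. Labels are weighted on nodes by the vector
\[
\varphi_j=\bigl(1-p_j,\ -(1-p_j)\,x_j,\ x_j\bigr)^{\top}
\]
and on links by
\[
K_{ij}(b,b')=1-w_{ij}\,\ind[b\ge2\ge b']-w_{ji}\,\ind[b'\ge2\ge b],
\]
where $b$ is the label of $i$ and $b'$ that of $j$. Since $K_{ij}(b,b')=K_{ji}(b',b)$, it does not matter which end of a link is named first.

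\begin{lem}[Product form]\label{lem:product}
For every ICM on a tree,
\begin{equation}\label{eq:product}
\mathbb{E}\prod_{j\in V}x_j^{s_j}
=\sum_{\ell\in\{1,2,3\}^V}\ \prod_{j\in V}\varphi_j(\ell_j)\prod_{\{i,j\}\in E}K_{ij}(\ell_i,\ell_j).
\end{equation}
\end{lem}

\begin{proof}
\emph{Small weights suffice.}
The process has finitely many histories, and the probability of each is a product of factors $p_j$, $1-p_j$, $w_{ij}$, $1-w_{ij}$. Both sides of \eqref{eq:product} are thus polynomials in the weights. Polynomials that agree on a cube agree everywhere, so we may assume that all $w_{ij}\le\frac12$.

\emph{One arrow per link.}
Draw the seeds and, independently for each link $\{i,j\}$, one of three outcomes: an arrow $i\to j$ with probability $w_{ij}$, an arrow $j\to i$ with probability $w_{ji}$, or no arrow. Let an attempt of $i$ on $j$ succeed exactly if $i\to j$ is present. No link carries two attempts, because the node that makes the first one does not repeat it and, being active, cannot be a target. Every attempt therefore inspects a fresh link, and the process is the ICM.

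For $\sigma\in\{0,1\}^V$, let $h_j(\sigma)$ be the indicator that $j$ is not a seed and that there is no arrow $i\to j$ with $\sigma_i=1$. A node ends up active exactly if it is a seed or receives an arrow from a node that ends up active. Hence $\sigma=s$ solves
\begin{equation}\label{eq:local}
\sigma_j=1-h_j(\sigma)\qquad\text{for all }j\in V.
\end{equation}
It is the only solution. Indeed, $G$ is a tree and no link has two arrows, so the arrows form no directed cycle. If we list the nodes so that all arrows point forward, \eqref{eq:local} determines the $\sigma_j$ one after another.

\emph{Expansion.}
It follows that
\[
\prod_j x_j^{s_j}=\sum_{\sigma\in\{0,1\}^V}\ \prod_{j:\,\sigma_j=0}h_j(\sigma)\prod_{j:\,\sigma_j=1}\bigl(x_j-x_jh_j(\sigma)\bigr),
\]
since a summand is $\prod_jx_j^{\sigma_j}$ if $\sigma$ solves \eqref{eq:local} and zero otherwise. Multiply out, and give $j$ the label $\ell_j=1$, $2$, or $3$ according to whether it contributes $h_j$, $-x_jh_j$, or $x_j$. Every labeling occurs once, and $\sigma_j=1$ means $\ell_j\ge2$. The product of the factors $h_j$ in its term is the indicator of the event that
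\begin{center}
no node $j$ with $\ell_j\le2$ is a seed, and there is no arrow $i\to j$ with $\ell_i\ge2\ge\ell_j$.
\end{center}
These are independent conditions on single nodes and links. The condition on a node with $\ell_j\le2$ holds with probability $1-p_j$. The condition on a link holds with probability $K_{ij}(\ell_i,\ell_j)$, as its two arrows exclude each other. Taking expectations gives \eqref{eq:product}.
\end{proof}

\subsection{Summing from the leaves}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Set all $x_j=x$, and write $\hat f=\sum_af(a)x^a$, so that convolutions become products. Let $Z_n(b)$ be the sum in \eqref{eq:product}, formed for $T_n$ in place of $G$ and restricted to $\ell_n=b$. By the distributive law,
\begin{equation}\label{eq:rec}
Z_n(b)=\varphi_n(b)\prod_{c\text{ child of }n}(K_{nc}Z_c)(b).
\end{equation}
We show by induction that $K_{pn}Z_n=(\hat p_{B_n},\hat p_{A^0_n},\hat p_{A^\Sigma_n})^\top$ for all $n\neq r$. If this holds for all children of a node $n$, which is vacuous for a leaf, then \eqref{eq:rec} reads
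\begin{equation}\label{eq:Z}
Z_n=\bigl(\hat p_{na},\ -x\hat p_{la},\ x\hat p_{la}+x\hat p_a\bigr)^\top.
\end{equation}
For $n\ne r$, we obtain
\begin{align*}
K_{pn}Z_n&=
\begin{pmatrix}
1&1-w_{np}&1-w_{np}\\
1-w_{pn}&1-w_{pn}-w_{np}&1-w_{np}\\
1-w_{pn}&1-w_{pn}&1
\end{pmatrix}
\begin{pmatrix}\hat p_{na}\\-x\hat p_{la}\\x\hat p_{la}+x\hat p_a\end{pmatrix}\\
&=\begin{pmatrix}
\hat p_{na}+(1-w_{np})\,x\hat p_a\\
(1-w_{pn})\,\hat p_{na}+w_{pn}\,x\hat p_{la}+(1-w_{np})\,x\hat p_a\\
(1-w_{pn})\,\hat p_{na}+w_{pn}\,x\hat p_{la}+x\hat p_a
\end{pmatrix}.
\end{align*}
These are the three messages, which completes the induction. In the root, Lemma~\ref{lem:product} and \eqref{eq:Z} give
\[
\sum_ap_C(a/N)\,x^a=Z_r(1)+Z_r(2)+Z_r(3)=\hat p_{na}+x\hat p_a .
\]
Comparing coefficients proves the theorem.
\end{proof}

All these polynomials have degree at most $N$, so it suffices to store the messages for $a=0,\dots,N$.

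\subsection{Conditional activation probabilities}

The same formula explains the conditional variant of SDP in \citet{BQ}. The terms of \eqref{eq:product} that contain $x_r$ are those with $\ell_r\ge2$. Keeping only these and then setting all $x_j=x$ yields $\mathbb{E}[s_rx^{NC}]=Z_r(2)+Z_r(3)=x\hat p_a$. Whenever $p_C(a/N)>0$, we thus have
\[
\mathbb{P}(s_r=1\mid C=a/N)=\frac{p_a(a-1)}{p_C(a/N)}.
\]
Any node can serve as the root, and a message depends only on its link and the part of the tree behind the sender. One set of messages in each direction of each link therefore gives these probabilities for all nodes.

\section{Numerical Example}

We illustrate the formulas outside the range in which the arrows can be drawn. Take a path of three nodes, rooted in the middle, with all $p_j=\frac12$ and all $w_{ij}=\frac34$. The central entry of each link matrix is then $-\frac12$. Both leaves send
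\[
K_{pn}\varphi_n=\tfrac18\,(4+x,\ 1+4x,\ 1+7x)^\top,
\]
and the root returns
\[
\frac{(4+x)^2-x(1+4x)^2+2x(1+7x)^2}{128}=\frac{16+9x+21x^2+82x^3}{128}.
\]
A direct count agrees. The empty set is the final active set with probability $16/128$, each end node alone with $4/128$, and the middle node alone with $1/128$. Each adjacent pair has probability $10/128$ and the pair of end nodes $1/128$, which leaves $82/128$ for the full path.

\section{Discussion}

SDP is the ordinary sum-product algorithm for a model with three labels and signed weights. The subtraction of $p_{la}$ is the minus sign in $1-h_j$. The entire effect of the order of activations lies in one matrix entry: independent arrows would give $K_{ij}(2,2)=(1-w_{ij})(1-w_{ji})$, whereas the correct value is $1-w_{ij}-w_{ji}$.

The proof uses the tree structure twice, for the uniqueness in \eqref{eq:local} and for the recursion \eqref{eq:rec}. On a network with loops, the arrows can form longer directed cycles, and \eqref{eq:product} fails in general. If $w_{ij}+w_{ji}\le1$ on all links, the coefficient of $\prod_jx_j^{\sigma_j}$ on its right-hand side is still the probability that $\sigma$ solves \eqref{eq:local}, and hence an upper bound for $\mathbb{P}(s=\sigma)$. Estimating the excess could be a starting point for error bounds on locally tree-like networks.

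\end{document}
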